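# Exact Stackelberg Equilibrium Seeking in Networked Monotone Games with Constrained Followers: Convergence and Communication Complexity

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study multi-leader multi-follower games in which each follower talks only to its own leader, and the leaders talk over a graph of diameter $\Delta$. Chen and Yi proved convergence to a Stackelberg equilibrium for strictly monotone games whose followers are unconstrained and have Lipschitz Hessians. They approximated follower constraints with a barrier.

We give a randomized first-order algorithm whose averaged decisions converge almost surely to an exact equilibrium when the leaders' reduced game is merely monotone. The leaders have smooth Lipschitz costs and compact convex decision sets. The followers have smooth strongly convex costs and arbitrary closed convex feasible sets, so the reduced game can be nonsmooth. After $T$ communication rounds, the expected gain from a unilateral deviation is $O(\sqrt{\Delta/T}\log T)$. Under strong monotonicity the mean squared error is $O(\Delta/T)$. Neither bound depends on the dimension.

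We prove worst-case lower bounds that match the first rate up to its logarithm and the second up to a constant. They apply to randomized algorithms that make few oracle calls relative to the dimension, even with unlimited message sizes, derivatives of all orders and observed follower responses.

## I. Introduction

Stackelberg games describe decisions taken in two stages: leaders commit first, and followers then respond optimally. The multi-leader multi-follower (MLMF) version models energy markets and cellular networks in which several operators compete for the same users. At a Stackelberg equilibrium (SE), no leader gains by deviating once the followers' reaction is taken into account.

In a large network, no leader knows the reaction of every follower. Chen and Yi [1] modeled this with a clustered information structure, and combined implicit differentiation with consensus. Their main theorem gives asymptotic convergence when the pseudo-gradient is strictly monotone and the followers are unconstrained with Lipschitz Hessians. They also obtained a linear rate under strong monotonicity. For constrained followers they solve a barrier approximation of the game. As Section II-C shows, a barrier can destroy monotonicity and create false stationary points, however accurate it is.

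Nonsmooth monotone hierarchical games were studied by Cui and Shanbhag [2] with exact follower solutions, and by Cui, Shanbhag and Staudigl [3] with inexact ones. The closest distributed result is that of Lei, Shanbhag and Chen [4], who obtain a gap of order $k^{-1/2+\delta}$ for aggregative games. In [3] and [4], each follower reacts to one leader only, and the hierarchical term is handled by zeroth-order estimates whose variance grows with the dimension. Those papers allow stochastic costs, which we do not. Lu, Zhang and Wang [5] treat a shared lower level that is smooth and unconstrained, under strong monotonicity. For a single leader, first-order methods for linearly constrained followers appear in [6]–[8], and oracle lower bounds in [9].

These works do not determine how much communication an SE requires. A natural guess comes from decentralized nonsmooth convex minimization, where local computation reduces the number of rounds to $O(1/\epsilon)$ [10], [11]. We show that this reduction is impossible here in high dimension.

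Our contributions are as follows.

1. We extend the main theorem of [1] to merely monotone games with arbitrary closed convex follower sets (Theorem 1). No Hessian, constraint qualification or strict complementarity is needed. We also give dimension-free rates (Theorem 2).
2. We allow follower constraints that depend on the leaders' decisions (Theorem 3). The rates persist for feasible linear constraints. Exact convergence persists for smooth convex constraints on compact sets under Slater's condition.
3. We show that, in high dimension, the communication cost in Theorem 2 is optimal in the diameter, the accuracy, the number of followers and their condition number (Theorem 4). A logarithm is lost in the merely monotone case.

This generality has a price. Unlike the method of [1], ours is randomized, its local loops lengthen over time, and each leader discloses the gradient of its cost in the followers' variables. We do not improve the linear rate of [1] for smooth unconstrained games.

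Section II formulates the problem, Section III presents the algorithm, Section IV states the results and Section V concludes. Proofs are in the Appendix.

### A. Notation and Preliminaries

Norms are Euclidean or induced, $\Pi_X$ is the projection onto $X$, and $B(c,a)$ is a closed ball. The operator $\operatorname{col}$ stacks vectors, and $(\cdot)_+$ is the positive part.

By the divergence theorem, if $F$ is Lipschitz on a ball of radius $a$ in $\mathbb R^n$ and $u$ is uniform on that ball, then
$$\|\mathbb E\,\nabla F(u)\|\le (n/a)\sup|F|.\tag{1}$$

We also use the Robbins–Siegmund theorem [12]. If nonnegative adapted sequences satisfy $\mathbb E[Z_{k+1}\mid\mathcal F_k]\le Z_k-a_k+b_k$ with $\sum b_k<\infty$, then almost surely $Z_k$ converges and $\sum a_k<\infty$.

## II. Problem Formulation

### A. MLMF Stackelberg Games with Constrained Followers

There are $m$ leaders and $N$ followers. Leader $j$ chooses $x^j\in\Omega_j\subset\mathbb R^{q_j}$. We write $x=\operatorname{col}(x^j)\in\Omega=\prod_j\Omega_j\subset\mathbb R^q$, and $D>0$ is the diameter of $\Omega$. Follower $i$ responds with
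$$y^{i,*}(x)=\arg\min_{y^i\in Y_i}s^i(y^i,x),\qquad Y_i\subseteq\mathbb R^{p_i}.$$
With $y^*=\operatorname{col}(y^{i,*})\in\mathbb R^p$, leader $j$ minimizes the reduced cost $\Phi^j(x)=\theta^j(x,y^*(x))$ over $x^j$.

**Assumption 1.** Each $\Omega_j$ is nonempty, convex and compact, and $\Phi^j$ is convex in $x^j$. The cost $\theta^j$ is continuous on $\Omega\times\mathbb R^p$. For fixed $x^{-j}$, its gradient in $(x^j,y)$ is $\ell_1$-Lipschitz and has norm at most $\ell_0^j$. We put $\ell_0=(\sum_j(\ell_0^j)^2)^{1/2}>0$.

**Assumption 2.** Each $Y_i$ is nonempty, closed and convex. The cost $s^i$ is continuously differentiable near $Y_i\times\Omega$. On that set it is $\mu$-strongly convex in $y^i$ and has an $\ell$-Lipschitz gradient. We put $\kappa=\ell/\mu\ge1$.

After passing to affine hulls, we may assume $B(c^j,2\varrho)\subseteq\Omega_j$ for some centers $c^j$ and some $\varrho>0$. A leader with only one feasible decision has $q_j=0$ and only serves its cluster and relays messages.

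**Definition 1.** Let
$$\operatorname{Err}(x)=\max_j\Big[\Phi^j(x)-\min_{z\in\Omega_j}\Phi^j(z,x^{-j})\Big].$$
The pair $(x^\diamond,y^*(x^\diamond))$ is an SE if $\operatorname{Err}(x^\diamond)=0$.

The reduced costs need not be differentiable. By convexity and Fubini's theorem, however, the pseudo-gradient $\Psi=\operatorname{col}(\nabla_{x^j}\Phi^j)$ exists almost everywhere.

**Assumption 3.** There is a set $\mathcal D\subseteq\operatorname{int}\Omega$ of full measure on which $\Psi$ exists and
$$\langle\Psi(u)-\Psi(u'),u-u'\rangle\ge0\qquad\forall u,u'\in\mathcal D.\tag{2}$$

We call $\Psi$ *$\sigma$-strongly monotone* if the left side of (2) is at least $\sigma\|u-u'\|^2$. We call it *strictly monotone* if, for each $a>0$, the left side is at least some $c(a)>0$ whenever $\|u-u'\|\ge a$. When $\Psi$ is continuous on the compact set $\Omega$, this is the usual strict monotonicity assumed in [1].

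### B. Networked MLMF Stackelberg Games

The followers are partitioned into clusters $\mathcal P_1,\dots,\mathcal P_m$, and those in $\mathcal P_h$ communicate only with leader $h$. In one *round*, every leader sends a message to its out-neighbors in a graph $\mathcal G$. Exchanges within a cluster count as local work.

**Assumption 4.** The graph $\mathcal G$, which may be directed, is strongly connected with diameter $\Delta\ge1$.

A leader *floods* a vector by having all leaders forward it. This takes $\Delta$ rounds, and floods can run in parallel. Our algorithm does not need the assumption of [1] that all decisions are observed.

### C. Examples

*1) Nonnegative demand.* Let $s^i=\frac12(y^i-a_i^\top x-b_i)^2$ and $Y_i=[0,\infty)$, so that $y^{i,*}(x)=(a_i^\top x+b_i)_+$. Let $\theta^j=J^j(x)+P(y)$, where the $J^j$ form a smooth monotone game. Here $P$ is a smooth, Lipschitz, convex and nondecreasing congestion charge. Then $P\circ y^*$ is convex, so Assumption 3 holds. This term is generally nonsmooth and depends on all leaders.

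*2) Failure of a barrier.* Take one leader with $\Omega=[-2,2]$ and $\theta=\frac12(x-1)^2+10(y^1-y^2)$. Two followers minimize $2(y^1-x)^2$ and $\frac12(y^2-x)^2$ over $[0,\infty)$. Both respond with $x_+$, so $\Phi=\frac12(x-1)^2$ and $x^\diamond=1$.

If each follower minimizes $\vartheta s^i-\log y^i$ instead, the reduced cost has derivative
$$x-1+\frac{5x}{\sqrt{x^2+1/\vartheta}}-\frac{5x}{\sqrt{x^2+4/\vartheta}}.$$
This is negative at $0$ and positive at $\vartheta^{-1/2}$. The barrier problems therefore have local minimizers that tend to $0\ne x^\diamond$ as $\vartheta\to\infty$.

## III. Algorithm Design

### A. Implicit Differentiation by Tilting

Put $s=\sum_is^i$ and $Y=\prod_iY_i$. For a tilt $w\in\mathbb R^p$, define
$$V(x,w)=\min_{y\in Y}\{s(y,x)+\langle w,y\rangle\},$$
and denote the minimizer by $y(x,w)$. This problem separates over the followers, and $y(x,0)=y^*(x)$.

A *sensitivity bound* is a number $\bar\kappa\ge1$ such that $y(\cdot,w)$ is $\bar\kappa$-Lipschitz for every $w$.

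**Lemma 1.** Suppose Assumption 2 holds. Then $\sqrt N\kappa$ is a sensitivity bound, and $y(x,\cdot)$ is $(1/\mu)$-Lipschitz. On $\operatorname{int}\Omega\times\mathbb R^p$ the function $V$ is continuously differentiable, with
$$\nabla_xV=\nabla_xs(y(x,w),x),\qquad\nabla_wV=y(x,w).$$
For any sensitivity bound $\bar\kappa$, the map $\nabla_xV(x,\cdot)$ is $\bar\kappa$-Lipschitz.

*Proof:* See Appendix A. ∎

Fix a sensitivity bound and set
$$M=\ell_0(2+\bar\kappa),\qquad L=\ell_1(1+\bar\kappa).\tag{3}$$
Then $\|\Psi\|\le M$ on $\mathcal D$, and each $\Phi^j$ is $M$-Lipschitz in $x^j$.

In smooth problems, $[\nabla_xV(x,tv)-\nabla_xV(x,0)]/t$ approximates $(\partial y^*/\partial x)^\top v$. This idea is due to Domke [13] and underlies the first-order methods of [5], [6], [8], [14]. With constraints, the approximation can fail near a kink. We will only need it to be accurate on average.

### B. Four Design Questions

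**Q1: Where are the followers queried?** Following randomized smoothing [15], and in the spirit of the perturbations in [7], we query a random nearby point. Leader $j$ independently draws $\zeta_k^j$ uniformly from $B(c^j,\varrho)$ and sets
$$\tilde x_k^j=(1-r_k)x_k^j+r_k\zeta_k^j,\qquad r_k\in(0,1].\tag{4}$$
Then $B(\tilde x_k^j,r_k\varrho)\subseteq\Omega_j$, and $\tilde x_k\in\mathcal D$ almost surely.

**Q2: How small are the tilt and the tolerance?** The tilt must be much smaller than the random perturbation. We use
$$t_k=\frac{\mu r_k}{q\ell_0/(r_k\varrho)+L},\qquad \delta_k=\frac{r_k\ell_0}{\sqrt m\,(L+2\sqrt N\ell/t_k)}.\tag{5}$$

**Q3: What is communicated?** Each leader announces one tilt direction. Each cluster returns one vector per leader, so no Jacobian is formed.

**Q4: How do the leaders update?** Given a gradient estimate $G_k^j$, leader $j$ takes a projected step and keeps a weighted average:
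$$x_{k+1}^j=\Pi_{\Omega_j}(x_k^j-\beta_kG_k^j),\qquad \bar x_k^j=\frac{\sum_{l\le k}\beta_l\tilde x_l^j}{\sum_{l\le k}\beta_l}.\tag{6}$$

**Algorithm 1** (SE seeking with constrained followers). Choose $x_1\in\Omega$. For $k=1,2,\dots$:

1. Each leader $j$ computes (4) and floods $\tilde x_k^j$.
2. Each follower $i$ computes $y_k^i\in Y_i$ within $\delta_k/\sqrt N$ of $y^i(\tilde x_k,0)$. Its leader floods $y_k^i$.
3. Each leader $j$ floods $v_k^j=\nabla_y\theta^j(\tilde x_k,y_k)$.
4. For each $j$, follower $i$ computes $y_k^{i,j}\in Y_i$ within $\delta_k/\sqrt N$ of $y^i(\tilde x_k,t_kv_k^j)$. Each leader $h$ floods
$$g_k^{j,h}=\frac1{t_k}\sum_{i\in\mathcal P_h}\big[\nabla_{x^j}s^i(y_k^{i,j},\tilde x_k)-\nabla_{x^j}s^i(y_k^i,\tilde x_k)\big].$$
5. Each leader $j$ sets $G_k^j=\nabla_{x^j}\theta^j(\tilde x_k,y_k)+\sum_hg_k^{j,h}$ and applies (6).

One iteration takes $4\Delta$ rounds and $m+1$ local solves per follower.

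The solves need only gradients and projections. The accelerated method in [16] with feasible iterates has objective error at most $2\ell\|y_0-y^*\|^2/n^2$ after $n$ steps. Restarting it every $\lceil4\sqrt\kappa\rceil$ steps therefore halves the distance to the solution each time. For $r_k=1/k$, a solve takes $O(\sqrt\kappa\log(Ck))$ steps, where $C$ depends on the data.

## IV. Main Results

We write $\mathbb E_k$ for expectation conditional on the history before iteration $k$.

### A. Approximation Analysis

**Lemma 2** (Averaged hyper-gradient). Suppose Assumptions 1 and 2 hold, except possibly the convexity of the $\Phi^j$. Then
$$\|G_k\|\le M,\qquad \|\mathbb E_k[G_k-\Psi(\tilde x_k)]\|\le2r_k\ell_0.$$

*Proof:* See Appendix B. ∎

We measure progress by the convex, lower semicontinuous function
$$\operatorname{Gap}(x)=\sup_{u\in\mathcal D}\langle\Psi(u),x-u\rangle.$$
The following quantitative form of Minty's lemma relates it to Definition 1.

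**Lemma 3.** Let each $\Phi^j$ be continuous on $\Omega$ and convex in $x^j$, and let Assumption 3 hold. Let $\omega$ be a common nondecreasing modulus of continuity of the maps $\Phi^j(\cdot,x^{-j})$. Then, for $x\in\Omega$ with finite gap and $\tau\in(0,1]$,
$$\operatorname{Err}(x)\le\omega(\tau D)+\operatorname{Gap}(x)\ln(1/\tau).$$
In particular, $\operatorname{Gap}(x)\le0$ implies $\operatorname{Err}(x)=0$.

*Proof:* See Appendix C. ∎

### B. Convergence Analysis

The next proposition adapts the stochastic approximation argument of [17] and the ergodic argument of [18].

**Proposition 1.** Suppose the hypotheses of Lemma 3 hold. Let (4) and (6) be run with estimates $G_k$ that satisfy, almost surely and for deterministic $M_k,e_k$,
$$\|G_k\|,\ \|\Psi(\tilde x_k)\|\le M_k,\qquad r_k\|\Psi(\tilde x_k)\|,\ \|\mathbb E_k[G_k-\Psi(\tilde x_k)]\|\le e_k.\tag{7}$$

(a) With sums over $k\le K$,
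$$\Big(\sum\beta_k\Big)\mathbb E\operatorname{Gap}(\bar x_K)\le\frac{D^2}2+\sum\Big(\frac{\beta_k^2M_k^2}2+2D\beta_ke_k\Big)+2D\Big(\sum\beta_k^2M_k^2\Big)^{1/2}.$$

(b) Suppose $r_k\to0$, $\sum\beta_k=\infty$ and $\sum(\beta_k^2M_k^2+\beta_ke_k)<\infty$. Then $\bar x_k$ converges almost surely to a point with $\operatorname{Err}=0$. If $\Psi$ is strictly monotone, so does $x_k$.

*Proof:* See Appendix D. ∎

#### 1) Diminishing Step-size

**Theorem 1.** Suppose Assumptions 1–4 hold. Run Algorithm 1 with $r_k=1/k$ and positive steps satisfying $\sum\beta_k=\infty$ and $\sum\beta_k^2<\infty$. Then $(\bar x_k,y^*(\bar x_k))$ converges almost surely to an SE. If $\Psi$ is strictly monotone, the iterates $(x_k,y_k)$ themselves converge almost surely to an SE.

*Proof:* See Appendix E. ∎

#### 2) Convergence Rates

**Theorem 2.** Suppose Assumptions 1–4 hold and $r_k=1/k$.

(a) With the constant step $\beta_k=D/(M\sqrt K)$, after $4\Delta K$ rounds,
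$$\mathbb E\operatorname{Err}(\bar x_K)\le\frac{MD(1+4\ln K)}{\sqrt K}.$$

(b) If $\Psi$ is $\sigma$-strongly monotone and $\beta_k=1/(\sigma k)$, there is an SE $(x^\diamond,y^*(x^\diamond))$ such that
$$\mathbb E\|x_k-x^\diamond\|^2\le\frac{25M^2}{\sigma^2k}\qquad\forall k\ge1.$$
Hence the mean squared error after $T$ rounds is at most $100M^2\Delta/(\sigma^2T)$.

*Proof:* See Appendix E. ∎

### C. Follower Constraints That Depend on the Leaders

Now let follower $i$ minimize $s^i$ over $\{y^i\in Y_i:h^i(y^i,x)\le0\}$, where $h^i$ is vector valued. In this subsection $y^*$, $\Phi^j$ and $\Psi$ refer to this problem.

In iteration $k$, we run Algorithm 1 with $s^i$ replaced by
$$s^i_\vartheta=s^i+\tfrac\vartheta2\|(h^i)_+\|^2,\qquad\vartheta=\vartheta_k\ge1.$$
The parameters (5) are computed from the smoothness constant and a sensitivity bound of $s_\vartheta$. We do not assume that the penalized games are monotone.

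**Theorem 3.** Suppose Assumptions 1–4 hold.

(a) Let $Y_i=\mathbb R^{p_i}$ and $h^i=A^iy^i-B^ix-b^i$, and let the constraints be feasible for every $x\in\Omega$. Then Theorems 1 and 2 hold with
$$\bar\kappa=\sqrt N\kappa(1+2\chi),\qquad\vartheta_k=\vartheta_0k^4,$$
for every sufficiently large $\vartheta_0$. The constant $\chi$ depends only on the matrices $A^i,B^i$.

(b) Let $Y_i$ be compact. Let the components of $h^i$ be twice continuously differentiable near $Y_i\times\Omega$ and convex in $y^i$. Suppose that for each $x\in\Omega$ some $y^i\in Y_i$ satisfies $h^i(y^i,x)<0$. Then the conclusions of Theorem 1 hold with
$$\beta_k=1/k,\qquad r_k=k^{-1/8},\qquad\vartheta_k=k^{1/3}.$$

*Proof:* See Appendix F. ∎

The penalty leaves the number of rounds per iteration unchanged. With the gradient solver above, local work now grows polynomially in $k$.

### D. Optimality of the Communication Cost

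We return to fixed sets $Y_i$. Label the leaders so that a message from leader 2 needs $\Delta$ rounds to reach leader 1. The lower bound uses games of the following form.

- Only leader 1 has a choice, and $\Omega_1=B(0,D/2)\subset\mathbb R^d$. The other leaders cannot signal through their decisions.
- The followers are divided evenly, up to one, between $\mathcal P_1$ and $\mathcal P_2$.
- All costs are public, and the followers' costs are quadratic.
- Each $Y_i$ has the form $\{(v,\varsigma):v\in\mathcal K,\ \varsigma\ge\Upsilon_i(v)\}$, with a public ball $\mathcal K$ and a private convex $C^\infty$ function $\Upsilon_i$.

An algorithm with $T$ rounds has local phases $0,\dots,T$, separated by exchanges of arbitrary messages. It may use shared randomness. In any phase it may make adaptive calls of three kinds.

- **(O1)** A leader obtains the minimizer over $Y_i$ of any strongly convex function it specifies, for $i$ in its cluster. This includes projections.
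- **(O2)** A leader obtains the value and all derivatives of $\Upsilon_i$ at a point of $\mathcal K$, for $i$ in its cluster.
- **(O3)** Leader 1 plays some $x\in\Omega_1$, and everyone immediately observes $x$ and $y^*(x)$.

At the end, leader 1 outputs $x_{\rm out}\in\Omega_1$.

**Theorem 4.** There are absolute constants $c,C>0$ with the following property. Fix any graph satisfying Assumption 4 and any parameters $N\ge2$, $\ell\ge2\mu>0$ and $\ell_0,D>0$. Put $M=\ell_0(2+\sqrt N\kappa)$. Let $T\ge\Delta$, $Q\ge1$ and $d\ge C(T/\Delta)^5Q$. Consider any randomized algorithm with $T$ rounds and at most $Q$ calls.

(a) Some game of the above form satisfies Assumptions 1–3 and has
$$\mathbb E\operatorname{Err}(x_{\rm out})\ge cMD\sqrt{\Delta/T}.$$

(b) If $0<\sigma D\le\ell_0$ and $T\ge\Delta M^2/(\sigma D)^2$, some such game is $\sigma$-strongly monotone, has a unique SE, and has
$$\mathbb E\|x_{\rm out}-x^\diamond\|^2\ge c\,\frac{M^2\Delta}{\sigma^2T}.$$

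*Proof:* See Appendix G. ∎

**Remark 1.** Consider algorithms that, for fixed $T$, make $o(d)$ calls; Algorithm 1 is one of them on these games. For small $\epsilon$, Theorems 2 and 4 show that the worst-case number of rounds needed for $\mathbb E\operatorname{Err}\le\epsilon$ is
$$\Delta N\kappa^2\ell_0^2D^2/\epsilon^2,$$
up to constants and a squared logarithm. Under strong monotonicity with $\sigma D\le\ell_0$, a root mean squared error $\epsilon$ needs $\Theta(\Delta N\kappa^2\ell_0^2/(\sigma\epsilon)^2)$ rounds. In particular, no such algorithm has a linear rate uniformly over games with constrained followers.

**Remark 2.** The limit on $Q$ relative to $d$ excludes zeroth-order schemes such as those in [3], [4]. They estimate gradients from responses alone, at a cost polynomial in the dimension.

## V. Conclusion

Random perturbation and tilted follower problems lead to an exact SE in networked monotone games with strongly convex, constrained followers. In high dimension, the resulting communication cost is optimal up to logarithms, and up to constants under strong monotonicity. Our results leave open the optimal cost when local oracle calls are unlimited, and when all follower constraints are polyhedral.

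## Appendix

### A. Proof of Lemma 1

Adding the optimality conditions of follower $i$ at $(x,w)$ and $(x',w')$ gives
$$\mu\|y^i(x,w)-y^i(x',w')\|\le\ell\|x-x'\|+\|w^i-w'^i\|.$$
Stacking over $i$ proves both Lipschitz bounds on $y$. The minimizer is unique and continuous, so Danskin's theorem gives the gradient formulas.

Finally,
$$V(x,w)-V(x,w')=\int_0^1\langle w-w',\,y(x,w'+a(w-w'))\rangle\,da$$
is $\bar\kappa\|w-w'\|$-Lipschitz in $x$. This bounds its gradient in $x$. ∎

### B. Proof of Lemma 2

We drop the index $k$ and fix $j$. Put $v(x)=\nabla_y\theta^j(x,y^*(x))$. This map has norm at most $\ell_0^j$ and is $L$-Lipschitz in $x^j$. With exact solves, the estimate at $x$ would be
$$\bar G^j(x)=\nabla_{x^j}\theta^j(x,y^*(x))+\tfrac1t\big[(\nabla_{x^j}V)(x,tv(x))-(\nabla_{x^j}V)(x,0)\big].$$
Lemma 1 gives $\|\bar G^j\|\le\ell_0^j(1+\bar\kappa)$.

*Bias of the exact estimate.* Define
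$$\Gamma(x)=\frac{V(x,tv(x))-V(x,0)}t-\langle v(x),y^*(x)\rangle=\int_0^1\langle v,\,y(x,atv)-y(x,0)\rangle\,da.$$
Then $|\Gamma|\le t(\ell_0^j)^2/(2\mu)$, and $\Gamma$ is Lipschitz in $x^j$.

Fix $x^{-j}$. For almost every $x^j$, both $v$ and $y^*$ have Jacobians $J_v$ and $J_y$ in $x^j$. At such points $\Psi^j=\nabla_{x^j}\theta^j+J_y^\top v$, and differentiating $\Gamma$ yields
$$\bar G^j-\Psi^j=\nabla_{x^j}\Gamma-J_v^\top\big(y(x,tv)-y(x,0)\big).$$
The last term has norm at most $Lt\ell_0^j/\mu$.

Given the past and $\tilde x^{-j}$, the point $\tilde x^j$ is uniform on a ball of radius $r\varrho$. By (1) and (5),
$$\|\mathbb E_k[\bar G^j(\tilde x)-\Psi^j(\tilde x)]\|\le\frac{t\ell_0^j}\mu\Big(\frac{q\ell_0}{2r\varrho}+L\Big)\le r\ell_0^j.$$

*Effect of inexact solves.* The map $\nabla_xs(\cdot,x)$ is $\sqrt N\ell$-Lipschitz, so the two solves contribute at most $2\sqrt N\ell\delta/t$. The error in $\nabla_{x^j}\theta^j$ is at most $\ell_1\delta$. The tilt direction is also wrong by at most $\ell_1\delta$, which contributes at most $\bar\kappa\ell_1\delta$ by Lemma 1. Hence
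$$\|G-\bar G(\tilde x)\|\le\sqrt m\,\delta\,(L+2\sqrt N\ell/t)=r\ell_0.$$
Stacking the bounds over $j$ proves both claims. ∎

### C. Proof of Lemma 3

Convexity in $x^j$ gives
$$\|\Psi^j(u)\|\le\omega(a)/a\qquad\text{if }u\in\mathcal D\text{ and }B(u^j,a)\subseteq\Omega_j.\tag{8}$$

Fix $j$, a deviation $x'=(z,x^{-j})\in\Omega$ and $r\in(0,1)$. For $\zeta\in\prod_lB(c^l,\varrho)$, put
$$u(a)=(1-r)\big(x+a(x'-x)\big)+r\zeta,\qquad a\in[0,1].$$
By Fubini's theorem, we can choose $\zeta\in\mathcal D$ so that $u(a)\in\mathcal D$ for almost every $a$.

The function $\varphi(a)=\Phi^j(u(a))$ is convex and continuous. Almost everywhere,
$$-a\varphi'(a)=\langle\Psi(u(a)),u(0)-u(a)\rangle\le\operatorname{Gap}(u(0)).$$
Divide by $a$, integrate over $[\tau,1]$, and use $\omega$ on $[0,\tau]$. This gives
$$\varphi(0)-\varphi(1)\le\omega(\tau D)+\operatorname{Gap}(u(0))\ln(1/\tau).$$

By monotonicity and (8), $\operatorname{Gap}(\zeta)\le D\|\Psi(\zeta)\|\le D\sqrt m\,\omega(\varrho)/\varrho$. By convexity, $\operatorname{Gap}(u(0))\le(1-r)\operatorname{Gap}(x)+r\operatorname{Gap}(\zeta)$. Letting $r\to0$ proves the inequality. Letting $\tau\to0$ proves the last claim. ∎

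### D. Proof of Proposition 1

Let $\eta_k=\Psi(\tilde x_k)-G_k-\mathbb E_k[\Psi(\tilde x_k)-G_k]$. These are martingale differences with $\mathbb E_k\|\eta_k\|^2\le4M_k^2$.

Projections are nonexpansive and $\|\tilde x_k-x_k\|\le r_kD$. So (7) gives, for all $u\in\Omega$,
$$\begin{aligned}\|x_{k+1}-u\|^2\le{}&\|x_k-u\|^2-2\beta_k\langle\Psi(\tilde x_k),\tilde x_k-u\rangle\\&+2\beta_k\langle\eta_k,x_k-u\rangle+\beta_k^2M_k^2+4D\beta_ke_k.\end{aligned}\tag{9}$$

*Part (a).* For $u\in\mathcal D$, monotonicity lets us replace $\Psi(\tilde x_k)$ by $\Psi(u)$ in (9). Sum over $k\le K$ and take the supremum over $u$:
$$\begin{aligned}\Big(\sum\beta_k\Big)\operatorname{Gap}(\bar x_K)\le{}&\frac{D^2}2+\sum\Big(\frac{\beta_k^2M_k^2}2+2D\beta_ke_k\Big)\\&+\sum\beta_k\langle\eta_k,x_k-x_1\rangle+D\Big\|\sum\beta_k\eta_k\Big\|.\end{aligned}\tag{10}$$
Taking expectations proves (a).

*Part (b), averages.* Both martingales in (10) are bounded in $L^2$, so they converge almost surely. Hence $\limsup\operatorname{Gap}(\bar x_K)\le0$. Every cluster point of $\bar x_k$ therefore lies in $\mathcal S=\{x\in\Omega:\operatorname{Gap}(x)\le0\}$, which is thus nonempty.

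For $u\in\mathcal S$ we have $\langle\Psi(\tilde x_k),\tilde x_k-u\rangle\ge0$. By (9) and the Robbins–Siegmund theorem, almost surely
$$\|x_k-u\|\text{ converges},\qquad\sum\beta_k\langle\Psi(\tilde x_k),\tilde x_k-u\rangle<\infty.\tag{11}$$
Using a countable dense subset, the first statement holds almost surely for all $u\in\mathcal S$ at once.

Let $u,u'$ be cluster points of $\bar x_k$. Then $\langle x_k,u-u'\rangle$ converges. Since $\tilde x_k-x_k\to0$, so does $\langle\bar x_k,u-u'\rangle$, which forces $u=u'$. By Lemma 3, the limit has $\operatorname{Err}=0$.

*Part (b), iterates.* Fix $x^\diamond\in\mathcal S$, $u\in\mathcal D$ and $\tau\in(0,1)$. Choose $u_n\in\mathcal D$ tending to the interior point $x^\diamond+\tau(u-x^\diamond)$. By (8) we may assume $\Psi(u_n)\to g$. Since $x^\diamond\in\mathcal S$, we have $\langle g,u-x^\diamond\rangle\ge0$. Therefore
$$(1-\tau)\langle\Psi(u),u-x^\diamond\rangle\ge\lim_n\langle\Psi(u)-\Psi(u_n),u-u_n\rangle.\tag{12}$$

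Under strict monotonicity, take $\tau=1/2$. Then $\langle\Psi(u),u-x^\diamond\rangle\ge c(a/3)$ whenever $\|u-x^\diamond\|\ge a$. Together with (11) and $\sum\beta_k=\infty$, this gives $\liminf\|\tilde x_k-x^\diamond\|=0$. Since $\|x_k-x^\diamond\|$ converges, $x_k\to x^\diamond$. ∎

### E. Proof of Theorems 1 and 2

By Lemma 2, condition (7) holds with $M_k=M$ and $e_k=M/k$.

*Theorem 1.* The Cauchy–Schwarz inequality gives $\sum\beta_k/k<\infty$, so Proposition 1(b) applies. The claims about the followers hold because $y^*$ is continuous and $\|y_k-y^*(\tilde x_k)\|\le\delta_k\to0$.

*Theorem 2(a).* Since $\sum_{k\le K}1/k\le2\sqrt K$, Proposition 1(a) gives $\mathbb E\operatorname{Gap}(\bar x_K)\le7MD/\sqrt K$. Apply Lemma 3 with $\omega(a)=Ma$ and $\tau=K^{-1/2}$.

*Theorem 2(b).* Take $x^\diamond\in\mathcal S$. Letting $\tau\to0$ in (12) gives
$$\langle\Psi(\tilde x_k),\tilde x_k-x^\diamond\rangle\ge\sigma\|\tilde x_k-x^\diamond\|^2\ge\sigma\|x_k-x^\diamond\|^2-2\sigma D^2/k.$$
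Strong monotonicity and $\|\Psi\|\le M$ imply $\sigma D\le2M$. So by (9), $a_k=\mathbb E\|x_k-x^\diamond\|^2$ satisfies
$$a_{k+1}\le\Big(1-\frac2k\Big)a_k+\frac{4D^2+M^2/\sigma^2+4DM/\sigma}{k^2}\le\Big(1-\frac2k\Big)a_k+\frac{25M^2}{\sigma^2k^2}.$$
The claim holds for $k\le2$ because $a_k\le D^2\le4M^2/\sigma^2$. It follows by induction from $(k-1)/k^2\le1/(k+1)$. After $T$ rounds, the available iterate has index $\lfloor T/(4\Delta)\rfloor+1\ge T/(4\Delta)$. ∎

### F. Proof of Theorem 3

We omit the follower index when treating one follower. The subscript $\vartheta$ refers to the penalized game.

*Penalty error.* In both cases a Lagrange multiplier $\lambda\ge0$ exists at $y^*=y^*(x)$. Strong convexity of the Lagrangian gives
$$s(y^*)+\tfrac\mu2\|y^*_\vartheta-y^*\|^2\le s(y^*_\vartheta)+\lambda^\top h(y^*_\vartheta)\le s_\vartheta(y^*_\vartheta)+\frac{\|\lambda\|^2}{2\vartheta}\le s(y^*)+\frac{\|\lambda\|^2}{2\vartheta}.$$
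Thus $y^*_\vartheta\to y^*$ pointwise.

We check below that the multipliers can be chosen bounded over $\Omega$. Then $\|y^*_\vartheta-y^*\|\le C_0\vartheta^{-1/2}$ uniformly. Apply Lemma 2 to the penalized game, and apply (1) to $\Phi^j_\vartheta-\Phi^j$. This difference is Lipschitz in $x^j$ on the sampling ball, because $\Phi^j$ is convex and the ball is interior. We obtain
$$\|\mathbb E_k[G_k-\Psi(\tilde x_k)]\|\le2r_k\ell_0+\frac{q\ell_0C_0}{\varrho r_k\sqrt{\vartheta_k}}.\tag{13}$$
Also $\|y_k-y^*(\tilde x_k)\|\to0$.

*Part (a).* Stewart [19] proved that, for $A$ of full column rank, $(A^\top\Theta A)^{-1}A^\top\Theta$ is bounded over all positive definite diagonal $\Theta$. Restricting to the row space of $A$ and taking limits gives a constant $\chi$ with the following property. For every diagonal $\Theta\succeq0$ and every vector $\dot x$, some $u$ satisfies
$$A^\top\Theta(Au-B\dot x)=0,\qquad\|u\|\le\chi\|\dot x\|.$$
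We take the largest $\chi$ over the followers.

Let $y=y_\vartheta(x,w)$ and $y'=y_\vartheta(x',w)$. Put $\dot x=x-x'$, $\dot y=y-y'$ and $g=\nabla_ys(y,x)-\nabla_ys(y',x')$. Subtracting the optimality conditions gives
$$g+A^\top\Theta(A\dot y-B\dot x)=0$$
for a diagonal $\Theta$ with entries in $[0,\vartheta]$. With $u$ as above, $g=-A^\top\Theta A(\dot y-u)$, so $\langle g,\dot y-u\rangle\le0$. Hence
$$\mu\|\dot y\|^2-\ell\|\dot x\|\|\dot y\|\le\ell\chi(\|\dot y\|+\|\dot x\|)\|\dot x\|.$$
If $\|\dot y\|\ge\|\dot x\|$, this gives $\|\dot y\|\le\kappa(1+2\chi)\|\dot x\|$. Otherwise that bound is trivial.

So $\bar\kappa$ is a sensitivity bound for every $\vartheta$. The pointwise limit $y^*$ is $\bar\kappa$-Lipschitz and hence bounded. By Carathéodory's theorem, the multipliers can be supported on linearly independent rows of $A$, so they are bounded too.

For $\vartheta_0\ge\max\{1,(qC_0/\varrho)^2\}$, the bound (13) is at most $3\ell_0/k\le M/k$. Appendix E now applies unchanged.

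*Part (b).* By compactness, Slater's condition holds with a uniform margin, which bounds the multipliers. The penalized costs satisfy Assumption 2 with smoothness constant $O(\vartheta)$. Hence $\|G_k\|=O(\vartheta_k)$, and for all $\vartheta\ge1$,
$$\|y^*(x)-y^*(x')\|=O\big(\vartheta\|x-x'\|+\vartheta^{-1/2}\big).$$
Taking $\vartheta=(D/\|x-x'\|)^{2/3}$ shows that $y^*$ is Hölder continuous with exponent $1/3$. By (8), $\|\Psi(\tilde x_k)\|=O(r_k^{-2/3})$.

Together with (13), this gives (7) with $M_k=O(k^{1/3})$ and $e_k=O(k^{-1/24})$. Proposition 1(b) applies. ∎

### G. Proof of Theorem 4

We start from the max function of Nemirovski and Yudin [20], smoothed locally as in [21]. Dividing a chain into odd and even links follows [22], and hiding it by a random rotation follows [23]. Step 2 uses the dyadic gluing of Whitney's extension theorem [24]. Scaling a hard function by $\kappa$ through the follower's response also appears in [9].

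The difference from [22] is that only the total reduced cost must be convex. The contribution of each cluster need not be.

Put $n=\lceil8T/\Delta\rceil$, so that $8\le n\le9T/\Delta$. The letter $C$ denotes absolute constants.

**Step 1: A convex function with two parts.** Let $\Sigma$ be the unit simplex in $\mathbb R^n$. Let $\upsilon$ have a $C^\infty$ density supported in the unit ball, and define
$$S(a)=\mathbb E\max_{\pi\in\Sigma}\{\langle\pi,a+\upsilon\rangle-\tfrac12\|\pi\|^2\}.$$
The maximizer is $\Pi_\Sigma(a+\upsilon)$. Thus $S$ is convex and $C^\infty$, with
$$\nabla S\in\Sigma,\qquad\|\nabla^2S\|\le1,\qquad|S(a)-\max_ia_i|\le2.$$
The entries of the maximizer have the form $(a_i+\upsilon_i-\text{const})_+$ and are at most 1. Hence $\partial_iS(a)\ne0$ implies $a_i>\max_la_l-3$.

Let $b_i=-8i$ and $f(\alpha)=S(b-\alpha)$. Then
$$\partial_if(\alpha)\ne0\ \Longrightarrow\ \alpha_l>\alpha_i+8(i-l)-3\quad\forall l.\tag{14}$$

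Fix a $C^\infty$ function $\gamma:\mathbb R\to[0,1]$ that equals 1 on $[-1,1]$ and vanishes outside $(-2,2)$. Put $\phi(t)=t(1-\gamma(t))$, and let $\phi_{\rm e}$ apply $\phi$ to the even coordinates only. Define
$$f_1=f\circ\phi_{\rm e},\qquad f_2=f-f_1.$$
The gradients and Hessians of both functions are bounded by $C$. Also $|f_2|\le2$, because $f$ is 1-Lipschitz in the maximum norm.

Let $\mathcal O_k=\{\alpha:|\alpha_i|<1\ \forall i>k\}$. Call a function *$k$-blind* if, on $\mathcal O_k$, it does not depend on $\alpha_{k+1},\dots,\alpha_n$. We claim that $f_a$ is $k$-blind whenever $k\equiv a\pmod2$.

Take $\alpha\in\mathcal O_k$, so that $\phi_{\rm e}(\alpha)\in\mathcal O_k$ too. By (14) with $l=i-1$, the derivative $\partial_if$ vanishes on $\mathcal O_k$ for $i\ge k+2$. Only $i=k+1$ remains.

- If $k$ is odd, then $i$ is even and $\phi'(\alpha_i)=0$. Hence $\partial_if_1(\alpha)=0$.
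- If $k$ is even, then $\partial_if_2(\alpha)=\partial_if(\alpha)-(\partial_if)(\phi_{\rm e}(\alpha))$. If either term is nonzero, (14) gives $\alpha_l>4$ for all $l\le k$. Then $\alpha$ and $\phi_{\rm e}(\alpha)$ agree in their first $k+1$ coordinates, so the two terms cancel.

This proves the claim.

**Step 2: Making each part a minimizer.** Put $A^a_0=f_a$. For $\nu\ge1$, put
$$A^1_\nu(\alpha)=2^\nu S\big(2^{-\nu}b-\phi(2^{-\nu}\alpha)\big),\qquad A^2_\nu=0,$$
where $\phi$ acts on every coordinate. For $\nu\ge1$ these functions are $k$-blind for all $k$. For all $\nu\ge0$,
$$|A^a_\nu-f_a|\le C2^\nu,\qquad\|\nabla A^a_\nu\|\le C,\qquad\|\nabla^2A^a_\nu\|\le C2^{-\nu}.$$

Let $P_0(w)=w\gamma(w)$, and let $P_\nu(w)=w[\gamma(2^{-\nu}w)-\gamma(2^{1-\nu}w)]$ for $\nu\ge1$. These functions sum to $w$, and each $w$ lies in at most three of their supports. They satisfy $|P_\nu^{(l)}|\le C2^{\nu(1-l)}$ for $l=0,1,2$. Define
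$$\psi_a(\alpha,w)=\sum_\nu P_\nu(w)A^a_\nu(\alpha).$$
Since $\sum P_\nu''=0$, the blocks of its Hessian are
$$\sum P_\nu\nabla^2A_\nu^a,\qquad\sum P_\nu'\nabla A_\nu^a,\qquad\sum P_\nu''(A_\nu^a-f_a).$$
Hence $\|\nabla^2\psi_a\|\le C_1$ for an absolute constant $C_1\ge1$. Moreover, $\psi_a=wf_a(\alpha)$ for $|w|\le1$.

Now set
$$H_a(\alpha,z)=\max_{w\in\mathbb R}\{\psi_a(\alpha,w)-C_1w^2-wz\}.$$
The objective is strongly concave in $w$, so $H_a$ is $C^\infty$ by the implicit function theorem. Taking $w=0$ shows $H_a\ge0$. Equality holds exactly when $w=0$ is stationary, that is, when $z=f_a(\alpha)$. Also $H_a(\cdot,z)$ is $k$-blind for $k\equiv a\pmod 2$.

The second derivative of $H_a$ along $(\dot\alpha,\dot z)$ is
$$\dot\alpha^\top\psi_{\alpha\alpha}\dot\alpha+\frac{(\psi_{w\alpha}\dot\alpha-\dot z)^2}{2C_1-\psi_{ww}}\ \ge\ \frac{\dot z^2}{6C_1}-2C_1\|\dot\alpha\|^2.\tag{15}$$

**Step 3: The follower sets.** Let $R\ge21n^{3/2}$ be fixed later, and let $U\in\mathbb R^{d\times n}$ satisfy $\|U\|\le1$. With $C_2=24C_1^2+2$, define on $\mathbb R^d\times\mathbb R$
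$$g_a(\xi,z)=\tfrac{C_2}2\|\xi\|^2+12C_1H_a(U^\top\xi,z)-\tfrac12(\|\xi\|^2+z^2).$$
By (15), $\nabla^2g_a\succeq I$.

Let $\mathcal K=B(0,2R)\subset\mathbb R^{d+1}$. Choose $\Lambda$, independent of $U$, so that $\Lambda+2g_a\ge1+\|\nabla g_a\|^2$ on $\mathcal K$. Then $\Upsilon_a=\sqrt{\Lambda+2g_a}$ is convex on $\mathcal K$, because
$$\nabla^2\Upsilon_a=\big(\nabla^2g_a-\nabla g_a\nabla g_a^\top/\Upsilon_a^2\big)/\Upsilon_a\succeq0.$$
Let $Z_a(U)=\{(\xi,z,\varsigma):(\xi,z)\in\mathcal K,\ \varsigma\ge\Upsilon_a(\xi,z)\}$.

Consider projecting $(C_2\hat x,0,0)$ onto $Z_a(U)$, where $\|\hat x\|\le R$. The optimal $\varsigma$ is $\Upsilon_a(\xi,z)$. Up to a constant, half the squared distance then equals
$$\tfrac{C_2}2\|\xi-\hat x\|^2+12C_1H_a(U^\top\xi,z).$$
So the projection is given by
$$\xi=\hat x,\qquad z=f_a(U^\top\hat x),\qquad\varsigma=\Upsilon_a(\xi,z).\tag{16}$$
This point is feasible because $|z|\le R+12$.

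**Step 4: The game.** Put $N'=\lfloor N/2\rfloor$, $\tau=D/(2R)$ and $\lambda=\kappa\tau/(2C_2)$. For $a=1,2$, cluster $\mathcal P_a$ contains $N'$ followers with
$$Y_i=\lambda Z_a(U),\qquad s^i=\tfrac\mu2\|y^i\|^2-\tfrac\ell2\langle x,\xi^i\rangle,\qquad y^i=(\xi^i,z^i,\varsigma^i).$$
If $N$ is odd, add to $\mathcal P_1$ one more copy that no leader's cost involves. Assumption 2 holds because $\mu+\ell/2\le\ell$.

All leaders other than leader 1 have zero cost. Leader 1 has
$$\theta^1=\frac{\ell_0}{2\sqrt N}\sum_{i=1}^{2N'}z^i+\frac\sigma2\|x\|^2,$$
with $\sigma=0$ in part (a). Its gradient has norm at most $\ell_0$.

Each follower projects $(\kappa x/2,0,0)$ onto its set. By (16), with $\hat x=x/\tau$,
$$\Phi^1(x)=M_1\tau f(U^\top\hat x)+\frac\sigma2\|x\|^2,\qquad M_1=\frac{\ell_0N'\kappa}{4C_2\sqrt N}\in\Big[\frac M{24C_2},\frac M8\Big].$$
Since $f$ is convex, Assumptions 1 and 3 hold, and in part (b) the game is $\sigma$-strongly monotone.

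In part (a), take $R=21n^{3/2}$. In part (b), take $R=13\sigma Dn^2/(2M_1)$. This is at least $21n^{3/2}$ because $\sqrt n\ge M/(\sigma D)$. In both cases $R\le Cn^2$.

**Step 5: What the algorithm can learn.** Fix the algorithm's random bits. Draw $U$ uniformly among matrices with orthonormal columns $u_1,\dots,u_n$. We use the unscaled coordinates of Step 3.

Call phases $e\Delta,\dots,(e+1)\Delta-1$ *epoch* $e$. An answer received by leader 2 in an epoch cannot influence leader 1 in the same epoch. We may therefore order the calls in stages: stage $2e+1$ contains leader 1's calls in epoch $e$, and stage $2e+2$ contains leader 2's. The output is determined in a stage $k\le2T/\Delta+1\le n/2$.

Consider the following simulated run, cut off after $Q$ calls.

- At the start of stage $k$, reveal $u_k$. Let $U_k$ be $U$ with its later columns replaced by zero.
- Answer calls (O1) and (O2) in stage $k$ using $Z_a(U_k)$, where $a\equiv k\pmod2$.
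- Associate a *probe* with each call. It is the $\xi$-component of the minimizer in (O1), the $\xi$-component of the query in (O2), and $\hat x$ in (O3). The output is a final probe.
- After each probe $\xi$, reveal $U^\top\xi$. By (16), this determines the true answer to (O3), which is the answer we give.

Every probe has norm at most $2R$ and is determined by previously revealed information. Call the run *good* if $U^\top\xi\in\mathcal O_k$ for every probe $\xi$ of every stage $k$.

In a good run, blindness shows that the functions $\Upsilon_a$ built from $U$ and from $U_k$ agree near each probe. So the answers to (O2) are correct. Each answer to (O1) is a local minimizer over the convex set $Z_a(U)$, and hence is correct as well. By induction, a good simulated run coincides with the true run.

We now bound the probability of a good run. Let $\mathcal L$ be the span of the probes and columns revealed so far. Given the history, the law of $U$ is invariant under orthogonal maps that fix $\mathcal L$ pointwise. Indeed, such maps preserve the uniform law and everything revealed.

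For each probe outside the current $\mathcal L$, let $v$ be its normalized component orthogonal to $\mathcal L$. By invariance, $\mathbb E\langle u_i,v\rangle^2\le1/(d-Q-n)$ for every $i$. These vectors $v$ form the orthonormal columns of a matrix $W$, and
$$\mathbb E\|U^\top W\|_F^2\le\frac{n(Q+1)}{d-Q-n}\le\frac1{2(8R)^2}$$
when $d\ge Cn^5Q$. By Markov's inequality, $\|U^\top W\|\le1/(8R)$ with probability at least $1/2$.

On this event, write a probe of stage $k$ as $\xi=v+u$, with $v\in\operatorname{range}W$ and $u\in\operatorname{span}(u_1,\dots,u_k)$. Then
$$2R\ge\|(I-UU^\top)\xi\|=\|(I-UU^\top)v\|\ge\|v\|/2.$$
For $i>k$ we get $|\langle u_i,\xi\rangle|=|\langle u_i,v\rangle|\le1/2$, so the run is good.

Thus, with probability at least $1/2$, the vector $\alpha=U^\top x_{\rm out}/\tau$ satisfies
$$|\alpha_i|<1\qquad\forall i>n/2.\tag{17}$$

**Step 6: The error.** In part (a), (17) gives $f(\alpha)\ge-8n-3$. The point $\hat x=21nU\mathbf 1$ is feasible, and $f(21n\mathbf 1)\le-21n-6$. Therefore
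$$\operatorname{Err}(x_{\rm out})\ge13nM_1\tau\ge\frac{M_1D}{4\sqrt n}.$$

In part (b), we have $\tau=M_1/(13\sigma n^2)$ and
$$\Phi^1=M_1\tau\Big[f(U^\top\hat x)+\frac{\|\hat x\|^2}{26n^2}\Big].$$
The unconstrained minimizer is $\hat x=U\alpha^\diamond$, where $\alpha^\diamond=-13n^2\nabla f(\alpha^\diamond)$. The entries of $\alpha^\diamond$ have mean $13n$. Applying (14) to the largest entry shows that they differ by less than $8n$, so they all lie in $[5n,21n]$. The minimizer is therefore feasible and gives the unique SE. By (17),
$$\|x_{\rm out}-x^\diamond\|^2\ge\tau^2\,\frac n2\,(4n)^2=\frac{8M_1^2}{169\sigma^2n}.$$

Each bound holds with probability at least $1/2$ over $U$ and the random bits. So for some fixed $U$, the expected error is at least half of the bound. Since $n\le9T/\Delta$ and $M_1\ge M/(24C_2)$, the theorem follows. ∎
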